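# Differentiable approximation without scaling and its dependence on the dimension and the norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a function $g$ in one variable universal on $\mathbb R^d$ if linear combinations of the unscaled plane waves $g(\omega\cdot x-t)$, $|\omega|=1$, approximate every function of $C_0^m(\mathbb R^d)$, with its derivatives, uniformly on the whole space. The known criteria for this property do not involve $d$. We prove that the property itself does: for every $D$ there is a real analytic $g$, arbitrarily close to the logistic function, which is universal exactly when $d\ge D$. More generally, we let the weights range over the unit sphere of a normed space. We find a necessary and sufficient condition under which universality for a space $X$ implies universality for a space $Y$, where $X$ is arbitrary and $Y$ is tame. For real analytic norms the condition is that $Y$ be covered by isometric copies of $X$. Hence such a norm is determined up to isometry by its universal functions. The problem is equivalent to the one in one variable if and only if the unit sphere has a flat facet.

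*Keywords:* Uniform approximation; Differentiable approximation; Plane wave; Approximation without scaling; Recurrence; Isometric embedding; Neural network

## 1. Introduction

Since the work of Cybenko [1] and others, many conditions have been found under which the sums

$$F(x)=\sum_{i=1}^n a_i\,g(w_i\cdot x-t_i),\qquad x\in\mathbb R^d,\tag{1.1}$$

approximate arbitrary functions. These sums are the outputs of neural networks with one hidden layer and activation function $g$. The usual method is to solve the problem on the line and then to decompose a function in $d$ variables into plane waves; see [13]. On compact sets, with unrestricted weights $w_i$, a continuous $g$ can be used if and only if it is not a polynomial [9].

In [6,7], Ito treated uniform approximation on the whole space *without scaling*, that is, with $|w_i|=1$. Suppose that a linear combination $G$ of shifts and reflections of $g$ has derivatives of orders $0,\dots,m$ which are square integrable and of uniformly locally bounded variation. By [7, Theorem 4.5], if the Fourier transform of $G$ has full support, the unscaled sums (1.1) approximate every function of $C_0^m(\mathbb R^d)$. The proof builds a delta sequence on the line and lifts it by the inverse Radon transform, so the condition is the same for all $d$.

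Later results on the whole space share this feature. Van Nuland [12, Theorem 3.7] proved that, with scaling, $C_0(\mathbb R^d)$ can be approximated for every $d$ if and only if one nonzero function of $C_0(\mathbb R)$ can be approximated. The criterion of Neufeld and Schmocker [11] for weighted norms does not involve $d$ either. In $L^p(\mathbb R^d)$ approximation fails for $d\ge2$, but the reason is the nonintegrability of sums of plane waves and not a property of $g$ [14].

In this paper, we ask whether the reduction to one variable loses anything in Ito's setting. Can an unscaled activation function fail on $\mathbb R^{9}$ and succeed on $\mathbb R^{10}$? We have not found this question in the literature. We prove that success in one dimension implies success in all higher dimensions, and that *every* positive integer occurs as the first successful dimension (Theorem 4.1).

We then identify the geometry behind this fact. Normalize the weights by any norm, and compare two normed spaces $X$ and $Y$. Under a mild assumption on $Y$, every activation function which is universal for $X$ is universal for $Y$ if and only if linear images of open pieces of the unit sphere of $X$ fill the unit sphere of $Y$ densely (Theorem 4.2). Ito's lifting is the case $X=\mathbb R$, where the condition always holds. As consequences, we determine the norms which admit a reduction to one variable, recover an analytic norm from its universal functions, and compare all the $\ell_p$ normalizations.

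Several tools are borrowed. The use of the Hahn–Banach theorem goes back to [1]. Averages of decaying plane waves over many directions are small at infinity, a fact exploited in [7,12]. Lemma 2.4 uses averaging in the manner of Følner [4]. Producing recurrence by copying blocks of a sequence is a standard device of symbolic dynamics [5,8]. The main new step is to place the copies so that every finite set of weights from one sphere meets them simultaneously, while only boundedly many generic weights from another sphere can do so.

## 2. Transfer of approximation between spaces

Let $m\ge0$ be an integer. Activation functions are real-valued members of $C^m(\mathbb R)$, with no restriction on their growth. Other functions and the coefficients in (1.1) may be complex; the real statements follow by taking real parts. Set

$$\|F\|_m=\max_{|\alpha|\le m}\ \sup_x|\partial^\alpha F(x)|,\qquad [F]_m=\max_{|\alpha|\le m}\ \limsup_{|x|\to\infty}|\partial^\alpha F(x)|.$$

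The space $C_b^m(\mathbb R^d)$ consists of the $C^m$-functions with $\|F\|_m<\infty$, and $C_0^m(\mathbb R^d)$ of those with $[F]_m=0$. We say that $F_n\to F$ *boundedly* if $\sup_n\|F_n\|_m<\infty$ and the derivatives up to order $m$ converge locally uniformly. We write $e_\xi(x)=\exp(\sqrt{-1}\,\xi\cdot x)$ and $\hat f(\xi)=\int f e_{-\xi}\,dx$. The Schwartz space is denoted by $\mathcal S$, the transpose of a linear map by $T^*$, and the unit sphere of a normed space $X=(\mathbb R^k,\|\cdot\|_X)$ by $S_X$.

**Definition 2.1.** For $W\subset\mathbb R^d$, let $\Sigma(g,W)$ be the set of sums (1.1) with all $w_i\in W$. Let $M(g,W)$ be the closure of $\Sigma(g,W)\cap C_b^m(\mathbb R^d)$ in $C_b^m(\mathbb R^d)$. We call $g$ *universal for $W$* if $C_0^m(\mathbb R^d)\subset M(g,W)$, and denote the set of such $g$ by $\mathcal U^m(W)$.

Thus $W=S^{d-1}$ means approximation without scaling, and $W=\mathbb R^d$ approximation with scaling. Clearly $\mathcal U^m(W)\subset\mathcal U^0(W)$.

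Vectors of $\mathbb R^d$ are *in general position* if any $d$ or fewer of them are linearly independent. If $\xi_1,\dots,\xi_n$ are in general position, there is $\gamma>0$ such that

$$\#\{i:\ |\xi_i\cdot x|<\gamma|x|\}\le d-1\qquad\text{for all }x\in\mathbb R^d.\tag{2.1}$$

**Lemma 2.2.** *Let $M$ be a closed subspace of $C_b^m(\mathbb R^d)$ which does not contain $C_0^m(\mathbb R^d)$. Then there is a linear functional $u$ on $C_b^m(\mathbb R^d)$ such that*

(a) *$u(F_n)\to u(F)$ whenever $F_n\to F$ boundedly;*

(b) *$|u(F)|\le C[F]_m$ for all $F\in M$, with a constant $C$;*

(c) *$u(e_\xi)\ne0$ for some $\xi\in\mathbb R^d$.*

**Proof.** Take a bounded functional $\Lambda$ on $C_b^m$ which vanishes on $M$ but not on $C_0^m$. By the Hahn–Banach and Riesz theorems there are finite measures $\nu_\alpha$ such that

$$u(F)=\sum_{|\alpha|\le m}\int\partial^\alpha F\,d\nu_\alpha$$

agrees with $\Lambda$ on $C_0^m$. This formula defines $u$ on $C_b^m$, and (a) follows by dominated convergence.

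Let $\zeta$ be a test function with $0\le\zeta\le1$ and $\zeta=1$ near $0$. The functional $u-\Lambda$ takes the same value at $F$ and at $(1-\zeta(\cdot/R))F$. Letting $R\to\infty$ gives $|(u-\Lambda)(F)|\le C[F]_m$, and hence (b).

Finally, $u(f)=(2\pi)^{-d}\int\hat f(\xi)u(e_\xi)\,d\xi$ for $f\in\mathcal S$, and $\mathcal S$ is dense in $C_0^m$. This proves (c). $\square$

**Lemma 2.3.** *Let $M$ be a closed subspace of $C_b^m(\mathbb R^d)$, and let $\chi\in\mathcal S(\mathbb R^k)$, $\chi(0)=1$. Suppose that for each $\xi$ in a dense subset of $\mathbb R^d$ there is a linear map $T:\mathbb R^k\to\mathbb R^d$, with $\xi$ in its range, such that the function $e_\xi(y)\chi(T^*y/R)$ belongs to $M$ for all large $R$. Then $C_0^m(\mathbb R^d)\subset M$.*

**Proof.** Suppose not, and take $u$ from Lemma 2.2. Fix any $\xi\in\mathbb R^d$. Choose $\xi_1,\dots,\xi_n$ from the dense subset, in general position and within $1/n$ of $\xi$. With the corresponding maps $T_i$, set $H_i(y)=e_{\xi_i}(y)\chi(T_i^*y/R)$.

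If $R=R_n$ is large enough, then $H_i\in M$ and $\|H_i\|_m\le C$, with $C$ independent of $i$ and $n$. We may also require the derivatives of $H_i-e_{\xi_i}$ up to order $m$ to be at most $1/n$ on $|y|\le n$. Then $F_n=n^{-1}\sum_iH_i$ tends to $e_\xi$ boundedly.

Write $\xi_i=T_iz_i$. Since $|\xi_i\cdot y|\le|z_i||T_i^*y|$, the function $H_i$ and its derivatives tend to $0$ as $|\xi_i\cdot y|\to\infty$. By (2.1), $[F_n]_m\le C(d-1)/n$. Thus (a) and (b) give $u(e_\xi)=0$ for every $\xi$, contrary to (c). $\square$

The next lemma removes unwanted directions from a sum (1.1). Ordinary convolution cannot be used for this purpose, since it does not preserve finite sums and the individual terms may be unbounded. We write $\|\mu\|$ for the total variation of a measure.

**Lemma 2.4.** *Let $\hat\psi\in C_c^\infty(\mathbb R^k)$, and suppose that the lines $\mathbb Rw_1,\dots,\mathbb Rw_r$ do not meet $\operatorname{supp}\hat\psi$. For any $f\in C_0^m(\mathbb R^k)$ and $\eta>0$ there is a finitely supported measure $\mu$ such that*

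$$\|\mu\|<\|\psi\|_{L^1}+\eta,\qquad\|\mu*f-\psi*f\|_m<\eta,\tag{2.2}$$

*and convolution with $\mu$ annihilates every function of the form $h(w_i\cdot x)$, $1\le i\le r$.*

**Proof.** The finitely supported measures with the last property form an ideal $J$ in the convolution algebra of finitely supported measures. For $\xi\in\operatorname{supp}\hat\psi$, choose $a_i\perp w_i$ with $a_i\cdot\xi=\pi$. Then

$$\kappa=(\delta_0-\delta_{a_1})*\cdots*(\delta_0-\delta_{a_r})\in J,\qquad\hat\kappa(\xi)=2^r.$$

A partition of unity on $\operatorname{supp}\hat\psi$ therefore gives a finite decomposition $\psi=\sum_j\kappa_j*\rho_j$ with $\kappa_j\in J$ and $\rho_j\in\mathcal S$. Only this decomposition is used below. After an arbitrarily small change of $\psi$ in $L^1$, we may suppose that the $\rho_j$ are continuous with compact support.

For such a function $\rho$, and for $\tau>0$ and $z\in\mathbb R^k$, set

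$$P_z\rho=\tau^k\sum_{x\in z+\tau\mathbb Z^k}\rho(x)\,\delta_x.$$

As $\tau\to0$, uniform continuity gives $\|P_z\psi\|\to\|\psi\|_{L^1}$ and $\|(P_z\psi)*f-\psi*f\|_m\to0$, uniformly in $z$. Fix $\tau$ so that every $P_z\psi$ satisfies (2.2) with $\eta/2$.

Let $z_1,\dots,z_s$ be all the atoms of the measures $\kappa_j$. Let $\bar P$ be the mean of $P_{l_1z_1+\dots+l_sz_s}$ over the $L^s$ integer vectors with $0\le l_i<L$. Since $\delta_a*P_z\rho=P_{z+a}(\delta_a*\rho)$, we have

$$\|\delta_{z_i}*\bar P\rho-\bar P(\delta_{z_i}*\rho)\|\le\frac2L\sup_z\|P_z\rho\|.$$

Hence $\mu=\sum_j\kappa_j*\bar P\rho_j$, which belongs to $J$, satisfies $\|\mu-\bar P\psi\|=O(1/L)$. The mean $\bar P\psi$ satisfies (2.2) with $\eta/2$, so it suffices to take $L$ large. $\square$

From now on, $X$ and $Y$ are normed spaces on $\mathbb R^k$ and $\mathbb R^d$ respectively.

**Definition 2.5.** A *patch of $X$ in $Y$* is a subset of $S_Y$ of the form $T(U)$, where $T:\mathbb R^k\to\mathbb R^d$ is linear and $U$ is a nonempty relatively open subset of $S_X$. The map $T$ need not be injective.

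**Proposition 2.6.** *If the union of the patches of $X$ in $Y$ is dense in $S_Y$, then $\mathcal U^m(S_X)\subset\mathcal U^m(S_Y)$.*

**Proof.** Let $g\in\mathcal U^m(S_X)$ and let $T(U)$ be a patch. We may enlarge $U$ so that $U=-U$. Set $\Gamma=\{\lambda w:\lambda>0,\ w\in U\}$. We first show that

$$f\in M(g,U)\qquad\text{whenever }\hat f\in C_c^\infty(\Gamma).\tag{2.3}$$

Choose $\hat\psi\in C_c^\infty(\Gamma)$ equal to $1$ on $\operatorname{supp}\hat f$, and $F\in\Sigma(g,S_X)$ with $\|F-f\|_m<\eta<1$. Apply Lemma 2.4 to those weights of $F$ which lie outside $U$. Then $\mu*F\in\Sigma(g,U)$. Since $\psi*f=f$, we obtain $\|\mu*F-f\|_m\le(\|\psi\|_{L^1}+2)\eta$. This proves (2.3).

Fix $\chi$ with $\hat\chi\in C_c^\infty(\mathbb R^k)$ and $\chi(0)=1$. For $z\in\Gamma$ and large $R$, (2.3) applies to $e_z(x)\chi(x/R)$. Composition with $T^*$ is bounded on $C_b^m$ and maps $\Sigma(g,U)$ into $\Sigma(g,S_Y)$. Hence $e_{Tz}(y)\chi(T^*y/R)$ belongs to $M(g,S_Y)$. As the patch varies, the points $Tz$ form a dense subset of $\mathbb R^d$, and Lemma 2.3 applies. $\square$

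## 3. Construction of recurrent activation functions

We now construct an activation function which is universal for one set of weights and not for another.

**Definition 3.1.** A sequence $(w_i)_{i\ge1}$ in $\mathbb R^k$ *avoids* a set $K\subset\mathbb R^d$ *with constant $N$* if, for every linear map $T:\mathbb R^k\to\mathbb R^d$, we have $Tw_i\in K$ for at most $N$ indices $i$.

A set is called *tame* if it is definable, with real parameters, in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [3]. A normed space is tame if its unit sphere is tame. Polyhedral norms, all $\ell_p$ norms, and norms which are real analytic off the origin are tame. Tame sets are closed under finite intersections and under preimages by linear maps.

We use three facts from [2, Chapters 3 and 4]. A tame set is a finite union of cells. The dimension of a finite union of tame sets is the largest of their dimensions. A tame subset of a cell which has empty interior in that cell has smaller dimension than the cell. Here $\dim\emptyset=-\infty$. For Euclidean spheres only the semialgebraic case of these facts is needed.

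**Lemma 3.2.** *Let $k\ge2$ and let $K\subset\mathbb R^d$ be compact and tame. Suppose that $Z_T=\{w\in S_X:Tw\in K\}$ has empty interior in $S_X$ for every linear $T:\mathbb R^k\to\mathbb R^d$. Then there is a dense sequence in $S_X$, in general position, which avoids $K$ with constant $kd$.*

**Proof.** Let $U_1,U_2,\dots$ be a base of nonempty open sets of $S_X$. We choose $w_n\in U_n$ inductively so that, for every finite index set $I$, the tame set

$$\mathcal T_I=\{T\in\mathbb R^{d\times k}:\ Tw_i\in K\text{ for all }i\in I\}$$

has dimension at most $kd-\#I$. This holds for $I=\emptyset$.

Given $w_1,\dots,w_{n-1}$, decompose each $\mathcal T_I$ with $I\subset\{1,\dots,n-1\}$ into cells. Take a countable set $\mathcal D$ which contains a dense subset of each of these cells. The sets $Z_T$ are closed and nowhere dense. By Baire's theorem we can choose $w_n\in U_n$ outside all $Z_T$, $T\in\mathcal D$, and outside the span of any $k-1$ or fewer earlier vectors.

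Then $\mathcal T_{I\cup\{n\}}$ is disjoint from $\mathcal D$. It has empty interior in each cell of $\mathcal T_I$, so its dimension is at most $kd-\#I-1$. This completes the induction. In particular, $\mathcal T_I$ is empty when $\#I>kd$. $\square$

For the rest of this section we fix the following data.

(H) *$(w_i)$ is a sequence in general position in $\mathbb R^k$. The sets $K_n\subset\mathbb R^{d_n}\setminus\{0\}$, $n\ge1$, are nonempty and compact, and $(w_i)$ avoids each of them with the same constant $N$.*

Call $B\subset\mathbb R$ *$n$-thin* if, for every $x\in\mathbb R^k$, we have $w_i\cdot x\in B$ for at most $N$ indices $i\le n$. Subsets and nonzero dilates of $n$-thin sets are $n$-thin.

**Lemma 3.3.** *For any $v_1,\dots,v_n\in K_n$ there are $\theta\in\mathbb R^{d_n}$ and $\delta>0$ such that, with $B=\{v_1\cdot\theta,\dots,v_n\cdot\theta\}$, the set $B+[-3\delta,3\delta]$ is $n$-thin and does not contain $0$.*

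**Proof.** Let $I\subset\{1,\dots,n\}$ have $N+1$ elements, and let $j:I\to\{1,\dots,n\}$ be any map. The vectors $\theta$ for which the system

$$w_i\cdot x=v_{j(i)}\cdot\theta,\qquad i\in I,$$

has a solution $x$ form a linear subspace of $\mathbb R^{d_n}$. This subspace is proper. Otherwise, take solutions $x_1,\dots,x_{d_n}$ for the standard basis vectors. The map $Tw=(w\cdot x_1,\dots,w\cdot x_{d_n})$ would send $w_i$ to $v_{j(i)}\in K_n$ for all $i\in I$, contrary to (H).

Choose $\theta$ outside these finitely many subspaces and outside the hyperplanes $v_j^\perp$. Then $0\notin B$. For each $I$, the finite set $B^I$ is disjoint from the subspace $\{(w_i\cdot x)_{i\in I}:x\in\mathbb R^k\}$, and so lies at a positive distance from it. Every sufficiently small $\delta$ has the required property. $\square$

For a finite set $A\subset\mathbb Z$, write $\min|A|$ and $\max|A|$ for the least and the greatest absolute value of its elements.

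**Lemma 3.4.** *There are nonempty finite sets $A_1,A_2,\dots\subset\mathbb Z$ and positive integers $n_1\le n_2\le\cdots$ tending to infinity such that*

(a) *$A_r\subset3n_r\mathbb Z\setminus\{0\}$ and $\min|A_{r+1}|\ge3r\max|A_r|$;*

(b) *$A_r+[-2n_r,2n_r]$ is $n_r$-thin;*

(c) *for every $n$ and all $v_1,\dots,v_n\in K_n$ there are $r$ with $n_r=n$ and $y\in\mathbb R^{d_n}$ such that*

$$\operatorname{dist}(v_j\cdot y,A_r)<1/n,\qquad j=1,\dots,n.\tag{3.1}$$

**Proof.** We call $n_r$ the *level* of $A_r$. For $n=1,2,\dots$ in turn, we append finitely many sets of level $n$ to the list. Say that a set *serves* a tuple in $K_n^n$ if (3.1) holds for that set and some $y$. The tuples served by a given set form an open subset of $K_n^n$.

For $(v_j)\in K_n^n$, take $\theta$, $\delta$ and $B$ from Lemma 3.3. Then

$$O=\{(v_j')\in K_n^n:\ |(v_j'-v_j)\cdot\theta|\le\delta\text{ for all }j\}$$

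is a compact neighborhood of $(v_j)$. Finitely many such neighborhoods cover $K_n^n$, and we treat them one after another. For the current one, set

$$A(R)=3n\mathbb Z\cap R\,(B+[-2\delta,2\delta]).$$

For large $R$ this set is nonempty and $\min|A(R)|>\delta R$. Moreover, $A(R)+[-2n,2n]$ is contained in $R(B+[-3\delta,3\delta])$, which is $n$-thin.

Fix $(v_j')\in O$. The set

$$\{s\in\mathbb R:\ \operatorname{dist}(s\,v_j'\cdot\theta,3n\mathbb Z)<1/n\text{ for all }j\}$$

has bounded gaps. Indeed, the closure of a one-parameter subgroup of a torus is covered by finitely many translates, by elements of that subgroup, of any neighborhood of $0$. So this set contains a number $s=R+O(1)$. The point of $3n\mathbb Z$ nearest to $s\,v_j'\cdot\theta$ is then within $\delta R+O(1)$ of $R\,v_j\cdot\theta$, and belongs to $A(R)$ when $R$ is large. Taking $y=s\theta$, we see that $A(R)$ serves $(v_j')$ for all $R$ beyond a bound depending on $(v_j')$.

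Choose $R_1<R_2<\cdots$ so large and so rapidly increasing that appending $A(R_1),A(R_2),\dots$ to the list would preserve (a) and (b). Each tuple of $O$ is served by one of these sets. By compactness, a finite initial segment serves all of $O$. We append only that segment and pass to the next neighborhood. $\square$

By (a), the intervals $[c-n_r,c+n_r]$ with $c\in A_r$, $r\ge1$, are pairwise disjoint and do not contain $0$. Let $E$ be their union.

**Lemma 3.5.** *Let $I$ be a finite set of indices and $\Delta>0$. If $|x|$ is sufficiently large, then $\operatorname{dist}(w_i\cdot x,E\cup\{0\})\le\Delta$ for at most $N+k-1$ indices $i\in I$.*

**Proof.** By (2.1) there is $\gamma>0$ such that, for each $x$, all but at most $k-1$ indices of $I$ satisfy $\gamma|x|\le|w_i\cdot x|\le|x|/\gamma$. Consider such an index for which the distance in question is at most $\Delta$.

For large $|x|$ we then have $|w_i\cdot x-c|\le n_r+\Delta$ for some $r$ and $c\in A_r$. Here $r\to\infty$ as $|x|\to\infty$, so we may suppose $n_r\ge\Delta$ and $n_r\ge\max I$. As $|c|\ge3n_r$, it follows that

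$$\gamma|x|/2\le|c|\le3|x|/\gamma.$$

By Lemma 3.4(a), for large $|x|$ only one set $A_r$ has an element in this range. All the values $w_i\cdot x$ under consideration therefore lie in a single set $A_r+[-2n_r,2n_r]$. By Lemma 3.4(b), there are at most $N$ such indices. $\square$

We can now define the activation function. Let

$$\sigma(t)=(1+e^{-t})^{-1},\qquad\varphi(t)=\sigma(t)-\sigma(t-1).$$

Every derivative of $\varphi$, including $\varphi$ itself, is $O(e^{-|t|})$. Put $h_j=1$ for $j\ge0$ and $h_j=0$ for $j<0$. Then $\sum_{j\in\mathbb Z}h_j\varphi(t-j)=\sigma(t)$ and $\sum_{j\in\mathbb Z}\varphi(t-j)=1$.

Fix $0<\varepsilon\le\frac12$. Set $b_j=0$ for integers $j\notin E$. For $c\in A_r$ and $|j|\le n_r$, set

$$b_{c+j}=\begin{cases}\varepsilon(h_j+b_j),&n_r\text{ even},\\ \varepsilon h_j,&n_r\text{ odd}.\end{cases}\tag{3.2}$$

Since $|c+j|>|j|$, this defines the sequence by recursion on the absolute value of the index. The same induction gives $0\le b_j\le2\varepsilon$. Define

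$$g(t)=\sum_{j\in\mathbb Z}(h_j+b_j)\varphi(t-j)=\sigma(t)+\sum_{j\in\mathbb Z}b_j\varphi(t-j).\tag{3.3}$$

The series converges locally uniformly in the strip $|\operatorname{Im}t|<\pi$. Thus $g$ is real analytic, and

$$\|g-\sigma\|_m\le C_m\varepsilon\qquad\text{for every }m,\tag{3.4}$$

where $C_m$ depends only on $m$.

For each $n$, let $c_n$ be any element of a set of level $n$. For $|j|\le n$ we have $h_{c_n+j}=h_{c_n}$. Hence (3.2) and the decay of $\varphi$ give, boundedly for every $m$,

$$g(\cdot+c_n)-h_{c_n}\longrightarrow\begin{cases}\varepsilon g,&n\to\infty\text{ through even values},\\ \varepsilon\sigma,&n\to\infty\text{ through odd values}.\end{cases}\tag{3.5}$$

**Proposition 3.6.** *Assume* (H), *and let $g$ be given by* (3.3).

(i) *Suppose that every line through the origin of $\mathbb R^k$ contains a nonzero cluster point of $(w_i)$. Then $g\in\mathcal U^m(\{w_i:i\ge1\})$ for every $m$.*

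(ii) *Let $K\subset\mathbb R^d$, and suppose that $d\le d_n$ and $K\times\{0\}\subset K_n$ for all large $n$. For each $F\in\Sigma(g,K)$ there are points $y_n\in\mathbb R^d$ and constants $\beta_n$ such that*

$$|y_n|\to\infty,\qquad F(\cdot+y_n)-\beta_n\to\varepsilon F\quad\text{boundedly}.\tag{3.6}$$

**Proof.** (i) Suppose not, and take $u$ from Lemma 2.2 for $M=M(g,\{w_i\})$. Set $G(t)=g(t)-g(t-1)$. By (3.3),

$$|G^{(l)}(t)|\le C_l\exp\bigl(-\operatorname{dist}(t,E\cup\{0\})\bigr),\qquad l\ge0.\tag{3.7}$$

Let $w$ be a cluster point of $(w_i)$, and let $t\in\mathbb R$. Choose a set $I_n$ of $n$ indices with $|w_i-w|<1/n$, and put

$$F_n(x)=\frac1n\sum_{i\in I_n}G(w_i\cdot x-t).$$

Then $F_n\in M$, and $F_n\to G(w\cdot x-t)$ boundedly. Apply (3.7) and Lemma 3.5, and let $\Delta\to\infty$. This gives $[F_n]_m\le C(N+k-1)/n$ with $C$ independent of $n$. Therefore $u(G(w\cdot x-t))=0$ for every $t$.

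By (3.5), $G(\cdot+c_n)\to\varepsilon\varphi$ boundedly along odd $n$. Hence $u(\varphi(w\cdot x-t))=0$ for every $t$. Multiply by $e_\lambda(t)$ and integrate over $t$. By Fubini's theorem applied to the measures representing $u$,

$$\hat\varphi(\lambda)\,u(e_{\lambda w})=0,\qquad\lambda\in\mathbb R.$$

The function $\hat\varphi$ is real analytic and $\hat\varphi(0)=1$, so its zeros are isolated. By continuity, $u(e_{\lambda w})=0$ for all $\lambda$. The points $\lambda w$ exhaust $\mathbb R^k$, which contradicts Lemma 2.2(c).

(ii) Write $F(x)=\sum_{j=1}^sa_jg(v_j\cdot x-t_j)$ with $v_j\in K$. For large even $n$, apply Lemma 3.4(c) to the vectors $(v_j,0)$, repeating one of them to obtain an $n$-tuple. Let $y_n$ consist of the first $d$ coordinates of the resulting point. Then $|v_j\cdot y_n-c_{j,n}|<1/n$, where the $c_{j,n}$ belong to a set of level $n$.

Since $|c_{j,n}|\ge3n$, we have $|y_n|\to\infty$. Put $\beta_n=\sum_ja_jh_{c_{j,n}}$. As all derivatives of $g$ are bounded, (3.5) gives (3.6) along even $n$. It remains to renumber the sequence. $\square$

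## 4. Approximation theorems

We first answer the question for Euclidean unit weights.

**Theorem 4.1.** (i) *For all $m\ge0$ and $d\ge1$, we have $\mathcal U^m(S^{d-1})\subset\mathcal U^m(S^d)$.*

(ii) *Let $D\ge2$ and $0<\varepsilon\le\frac12$. There is a real analytic $g$ satisfying* (3.4) *with the following properties. If $d\ge D$, then $g\in\mathcal U^m(S^{d-1})$ for every $m$. If $d<D$, then*

$$\|f-F\|_0\ge\frac\varepsilon3\,\|f\|_0\qquad\text{for all }f\in C_0(\mathbb R^d),\ F\in\Sigma(g,S^{d-1}).\tag{4.1}$$

(iii) *For $0<\varepsilon\le\frac12$ there is also a real analytic $g$ satisfying* (3.4) *for which* (4.1) *holds in every dimension, although $g\in\mathcal U^m(\mathbb R^d)$ for all $m$ and $d$.*

**Proof.** (i) Every point of $S^d$ lies in the image of $S^{d-1}$ under a linear isometry. Apply Proposition 2.6.

(ii) A linear map $T:\mathbb R^D\to\mathbb R^{D-1}$ has a nontrivial kernel. So the quadratic form $|Tw|^2-|w|^2$ is not zero, and it cannot vanish on a nonempty open subset of $S^{D-1}$. Lemma 3.2 gives a dense sequence in $S^{D-1}$ which satisfies (H) with $K_n=S^{D-2}$ for all $n$. Let $g$ be given by (3.3). Proposition 3.6(i) gives universality for $d=D$, and part (i) extends it to $d>D$.

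Let $d<D$, and put $\eta=\|f-F\|_0$. Proposition 3.6(ii) applies with $K=S^{d-1}$. Since $f$ vanishes at infinity, for any $x,x'$ we obtain

$$\varepsilon|F(x)-F(x')|=\lim_{n\to\infty}|F(x+y_n)-F(x'+y_n)|\le2\eta.$$

Thus $|f(x)-f(x')|\le2\eta+2\eta/\varepsilon\le3\eta/\varepsilon$. Letting $|x'|\to\infty$ proves (4.1).

(iii) Take $k=1$, $w_i=1+1/i$ and $K_n=S^{n-1}$. Then (H) holds with $N=1$. Proposition 3.6(ii) applies to every $S^{d-1}$, and (4.1) follows as above.

The sequence has the cluster point $1$, so Proposition 3.6(i) gives $g\in\mathcal U^m(\mathbb R)$. Consequently $f(\xi\cdot y)$ belongs to $M(g,\mathbb R^d)$ for all $f\in\mathcal S(\mathbb R)$ and $\xi\in\mathbb R^d$. Lemma 2.3, with $k=1$ and $T\lambda=\lambda\xi$, gives $g\in\mathcal U^m(\mathbb R^d)$. $\square$

The logistic function is universal without scaling in every dimension by [7, Theorem 4.5]. So the first successful dimension takes all the values $1,2,\dots,\infty$, and

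$$\mathcal U^m(S^0)\subsetneq\mathcal U^m(S^1)\subsetneq\mathcal U^m(S^2)\subsetneq\cdots.$$

We now turn to general norms.

**Theorem 4.2.** *Let $X$ be any finite-dimensional normed space, let $Y$ be a tame one, and let $m\ge0$. The following statements are equivalent:*

(1) *$\mathcal U^m(S_X)\subset\mathcal U^m(S_Y)$;*

(2) *the union of the patches of $X$ in $Y$ is dense in $S_Y$.*

*If* (2) *fails, then for each $0<\varepsilon\le\frac12$ there is a real analytic $g$ satisfying* (3.4) *which belongs to $\mathcal U^m(S_X)$ for every $m$, but not to $\mathcal U^0(S_Y)$.*

**Proof.** By Proposition 2.6, (2) implies (1). Suppose that (2) fails. Then $k\ge2$, since for $k=1$ every point of $S_Y$ is a patch.

The union of the patches is symmetric. Hence there is $v_0\in S_Y$ such that the intersection $K$ of $S_Y$ with two small closed Euclidean balls of equal radius about $\pm v_0$ meets no patch. The set $K$ is compact and tame. Each $Z_T$ has empty interior, since otherwise $K$ would contain a patch. Lemma 3.2 yields (H) with $K_n=K$. By Proposition 3.6(i), the function $g$ of (3.3) belongs to $\mathcal U^m(S_X)$ for every $m$.

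Choose $\psi\ne0$ such that $\hat\psi$ is a test function supported in the interior of the cone $\{\lambda v:\lambda>0,\ v\in K\}$. Then $\int\psi\,dx=0$. If $v\in S_Y\setminus K$, then $\hat\psi$ vanishes on $\mathbb Rv$, so the image of the measure $\psi\,dx$ under $x\mapsto v\cdot x$ is zero. Therefore $\psi$ annihilates all the functions $g(v\cdot x-t)$ with $v\in S_Y\setminus K$.

Let $F\in\Sigma(g,S_Y)$. Apply Proposition 3.6(ii) to the sum of those terms of $F$ whose weights lie in $K$. We obtain points $y_n$ with $|y_n|\to\infty$ and

$$\int F(x+y_n)\psi(x)\,dx\longrightarrow\varepsilon\int F(x)\psi(x)\,dx.$$

Put $\eta=\|F-\bar\psi\|_0$. Since $\bar\psi$ vanishes at infinity, the limit has modulus at most $\eta\|\psi\|_{L^1}$. It follows that

$$\int|\psi|^2dx\le\Bigl|\int F\psi\,dx\Bigr|+\eta\|\psi\|_{L^1}\le(1+\varepsilon^{-1})\,\eta\,\|\psi\|_{L^1}.$$

Thus $\eta$ is bounded below by a positive number independent of $F$, and $g\notin\mathcal U^0(S_Y)$. $\square$

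We say that $S_X$ has a *facet* if some nonempty relatively open subset of $S_X$ lies in an affine hyperplane.

**Corollary 4.3.** *For every finite-dimensional normed space $X$, we have $\mathcal U^m(S^0)\subset\mathcal U^m(S_X)$. Equality holds if and only if $S_X$ has a facet.*

**Proof.** The inclusion follows from Proposition 2.6. A patch of $X$ in $\mathbb R$ exists exactly when a linear functional equals $1$ on a nonempty open subset of $S_X$, that is, when there is a facet. In that case both points of $S^0$ are patches. Apply Theorem 4.2 with $Y=\mathbb R$. $\square$

**Corollary 4.4.** *Suppose that the norms of $X$ and $Y$ are real analytic off the origin. Then $\mathcal U^m(S_X)\subset\mathcal U^m(S_Y)$ if and only if every vector of $Y$ lies in a subspace linearly isometric to $X$. In particular, $\mathcal U^m(S_X)=\mathcal U^m(S_Y)$ if and only if $X$ and $Y$ are linearly isometric.*

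**Proof.** If $T(U)$ is a patch, then $\|Tw\|_Y=\|w\|_X$ on an open cone. Suppose that $Tz=0$, and take $w\ne0$ in this cone. The line $w+\mathbb Rz$ misses the origin, because $Tw\ne0$. The analytic function $s\mapsto\|w+sz\|_X$ is constant near $0$, and hence everywhere. This forces $z=0$.

So $T$ is injective, and the identity of norms extends to all $w$ by analytic continuation (by homogeneity if $k=1$). Thus the union of the patches is the union of the images of $S_X$ under linear isometric embeddings. These embeddings form a compact set, so the union is closed. The first assertion now follows from Theorem 4.2. If embeddings exist in both directions, the dimensions agree and the spaces are isometric. $\square$

By Corollary 4.3, the normalizations by $\ell_1^k$ and $\ell_\infty^k$ give the class $\mathcal U^m(S^0)$ for every $k$. The remaining $\ell_p$ normalizations are compared as follows. The proof contains a local form of the known restriction on isometric embeddings between these spaces; see [10].

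**Corollary 4.5.** *Let $X=\ell_p^k$ with $1<p<\infty$ and $k\ge2$, and let $Y=\ell_q^d$ with $1\le q\le\infty$. Then $\mathcal U^m(S_X)\subset\mathcal U^m(S_Y)$ if and only if $q=p$ and $d\ge k$.*

**Proof.** If $d\ge k$, a vector of $\ell_p^d$ with nonzero coordinates is a sum of $k$ nonzero vectors with disjoint supports. These span a copy of $\ell_p^k$. Hence the condition is sufficient.

Conversely, suppose that the inclusion holds. By Theorem 4.2, $\|Tw\|_q=\|w\|_p$ on an open cone for some $T$. Since $S_X$ contains no segment, $T$ is injective and $1<q<\infty$. In particular $d\ge k$. Restrict $T$ to a copy of $\ell_p^2$ which meets the cone. After changing signs and dropping zero terms, we obtain

$$(1+t^p)^{q/p}=H(t):=\sum_j(a_j+b_jt)^q\tag{4.2}$$

on an open interval $I\subset(0,\infty)$. Here $a_j+b_jt>0$ on $I$, and the vectors $(a_j,b_j)$ span $\mathbb R^2$.

The function $H$ continues holomorphically to the upper half-plane, where $H'/H=qt^{p-1}/(1+t^p)$. The residue at $t=\exp(\sqrt{-1}\,\pi/p)$ shows that $r=q/p$ is a positive integer. We exclude $r\ge2$ in four cases.

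*$p$ is not an integer.* Near $0$, $H$ is a power series plus a multiple of $t^q$. This is incompatible with the expansion $1+rt^p+o(|t|^p)$ of the left-hand side.

*$p$ is odd.* Then (4.2) is a polynomial identity, with homogeneous form $(s^p+t^p)^r=\sum_j(a_js+b_jt)^q$. The left-hand side and its gradient vanish at $(1,-1)$. Hence, for $t_0\in I$,

$$\sum_j(a_j-b_j)^q=0,\qquad\sum_j(a_j-b_j)^{q-1}(a_j+b_jt_0)=0.$$

One of these sums has nonnegative terms. So $a_j=b_j$ for all $j$, contrary to the spanning property.

*$p\ge4$ is even.* The coefficient of $t^2$ gives $\sum_ja_j^{q-2}b_j^2=0$. Thus $a_jb_j=0$ for all $j$, and $H$ has no term in $t^p$, a contradiction.

*$p=2$.* Both norms are analytic. By Corollary 4.4, the first coordinate vector of $Y$ lies in a Euclidean plane. A unit vector $y$ orthogonal to it in that plane satisfies $(1+ty_1)^q+ct^q=(1+t^2)^r$ for a constant $c$. The linear terms give $y_1=0$, and then the quadratic terms disagree. $\square$

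For example, $\ell_4^3$ contains a Euclidean plane, namely $x_1+x_2+x_3=0$. Nevertheless, neither of the classes belonging to $\ell_2^2$ and $\ell_4^3$ contains the other. A single isometric embedding is not enough to transfer universality.

## 5. Discussion

Four settings are considered in [7]: compact sets or the whole space, with or without scaling. Dependence on the dimension is peculiar to the whole space without scaling. With scaling, a sum (1.1) restricted to a line is again admissible, and the converse passage is given by [13] on compact sets and by Lemma 2.3 on the whole space.

Without scaling, density for uniform convergence on compact sets passes from $d=1$ to all $d$ by the usual reduction. If it fails for $d=1$, then $g*\rho=0$ for a nonzero even test function $\rho$. By the Paley–Wiener theorem, $\hat\rho(|\xi|)$ is the Fourier transform of a test function on $\mathbb R^d$. That function annihilates $\Sigma(g,S^{d-1})$, so density fails for every $d$.

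All the functions (3.3) are strongly completely discriminatory in the sense of [7]. Indeed, by (3.5), a finite measure which annihilates the shifts of $g$ annihilates those of $\varphi$, and hence is zero. In particular their Fourier transforms have full support. Thus the spectral condition of [7] cannot decide universality once the decay assumption is dropped. By Theorem 4.1, no other condition independent of $d$ can decide it, even for analytic functions with all derivatives bounded. Our examples are close to a sigmoid function but cannot be sigmoid functions themselves, since the criterion of [6] for those is independent of $d$.

A variant of the construction makes the failure persist when more layers are added. In (3.2) and in the first series of (3.3), take $\varepsilon=1$, $h_0=1$ and $h_j=0$ for $j\ne0$. Then $h_j+b_j\in\{0,1\}$, and $g(\cdot+c_n)$ tends to $g$ along even levels and to $\varphi$ along odd levels. The proof of Proposition 3.6(i) applies with $g$ in place of $G$. With the data of Theorem 4.1(ii), one hidden layer therefore still suffices for $d\ge D$. For $d<D$, let $F$ be any continuous function of finitely many unscaled units. Then $F(x+y_n)\to F(x)$ for suitable $|y_n|\to\infty$, and so $\|f-F\|_0\ge\frac12\|f\|_0$ for every $f\in C_0(\mathbb R^d)$.

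Tameness of $Y$ enters only through Lemma 3.2. We do not know whether Theorem 4.2 holds without it. We have also compared the classes $\mathcal U^m(S^{d-1})$ without describing any one of them intrinsically, and such a description remains open.
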